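# The locally convex spaces in which Heisler's sum theorem holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the sum of any two everywhere defined maximal monotone operators on a locally convex space $X$ is maximal monotone if and only if the sum of any two weak-star closed, weak-star bounded, convex subsets of $X^*$ is weak-star closed. For single-valued operators the exact condition is strictly weaker: it is Šmulian's intersection property for decreasing sequences of such sets. For quasibarreled spaces both conditions amount to barreledness, but in general they do not. The proof also shows that every non-empty closed bounded convex subset of a Banach space is the zero set of a surjective maximal monotone operator.

**Keywords** maximal monotone operator, Minkowski sum, Heisler's theorem, weak compactness, parallel sum

**Mathematics Subject Classification (2020)** 47H05, 46A08, 46A50, 46N10.

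## 1 Preliminaries

The purpose of this article is to determine the locally convex spaces in which sums of everywhere defined maximal monotone operators are maximal monotone. Heisler proved that Banach spaces have this property (see [9, Theorem 40.4], and [11] for a short proof). Our starting point is Voisei's extension [13, Theorem 13] to locally convex spaces, which requires the sum to be representable, or both ranges to have weak-star relatively compact convex hulls. We ask when no such assumption is needed.

Throughout, $X\neq\{0\}$ is a real Hausdorff locally convex space (LCS) with topological dual $X^*$ and algebraic dual $X'$. We give $X'$ the topology of pointwise convergence, which induces the weak-star topology $w^*$ on $X^*$. For subsets of $X'$, *bounded* means pointwise bounded. Closed bounded subsets of $X'$ are compact, and the dual of $X'$ is $X$. We denote by

- $\overline C$ the closure of $C$ in $X'$, and $\operatorname{cl}_{w^*}C=\overline C\cap X^*$;
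- $\mathcal C(X^*)$ the class of non-empty, bounded, convex, $w^*$-closed subsets of $X^*$;
- $D(T)$, $R(T)$ the domain and range of $T:X\rightrightarrows X^*$, which is identified with its graph;
- $\mathfrak F(X)$ the class of maximal monotone $T:X\rightrightarrows X^*$ with $D(T)=X$.

A pair $(x,x^*)$ is *monotonically related* (m.r.) to $T$ if $\langle x-a,x^*-a^*\rangle\ge0$ for all $(a,a^*)\in T$. Thus $T$ is maximal monotone when its elements are exactly the pairs in $X\times X^*$ that are m.r. to it. A single-valued operator is *hemicontinuous* if it is $w^*$-continuous on lines.

Three conditions on $X$ will be used.

- **(CS)** $C_1+C_2$ is $w^*$-closed for all $C_1,C_2\in\mathcal C(X^*)$.
- **(S)** Every decreasing sequence in $\mathcal C(X^*)$ has non-empty intersection.
- **(L)** For every bounded sequence $(z_k)$ in $X^*$ and every $(c_k)\in\ell^1$, the sum $\sum c_kz_k\in X'$ belongs to $X^*$.

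Condition (S) goes back to Šmulian [10]; see also Dieudonné [3] and Klee [6]. Condition (L) is the local completeness of $(X^*,w^*)$.

Our answer (Theorem 11) is that $\mathfrak F(X)$ is closed under addition exactly when (CS) holds. Theorem 10 shows that (S) is the exact condition for single-valued operators. It also shows that (S) is the exact replacement for barreledness in the sum theorem under a weakly compact domain hull [13, Theorem 11], when the second operator is everywhere defined. By contrast, local boundedness of maximal monotone operators characterizes barreled spaces [12].

The main difficulty is necessity, which requires operators that are both maximal and defined at every point. The recent counterexamples to Rockafellar's sum conjecture by Yang [15] and Boţ [1] live in Banach spaces, where Heisler's theorem is true. Wachsmuth's counterexample to the subdifferential sum rule in an incomplete normed space [14] rests on an empty subdifferential. In the Banach space setting of Corollary 14, subdifferentials cannot be used at all (Remark 15). We replace them by an explicit monotone map from $\ell^\infty(\Gamma)$ to $\ell^1(\Gamma)$, constructed in Lemma 5.

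Two more pieces of notation are needed. For a bounded sequence $(y_n)$ in $X^*$, let
$$\Lambda(y_n):=\bigcap_n\overline{\operatorname{co}\{y_k\mid k\ge n\}}=\{\xi\in X'\mid \langle x,\xi\rangle\le\limsup_n\langle x,y_n\rangle,\ \forall x\in X\}.$$
This compact convex set contains all cluster points of $(y_n)$, so its support function is $\limsup_n\langle\cdot,y_n\rangle$. Condition (S) holds if and only if every such set meets $X^*$.

Given $v\in X$, $v^*\in X^*$ with $\langle v,v^*\rangle=1$, the associated *reflection* and its adjoint are
$$Jx:=2\langle x,v^*\rangle v-x,\qquad J'\xi:=2\langle v,\xi\rangle v^*-\xi. \tag{1}$$
Both are continuous involutions, $J'(X^*)=X^*$, and $\langle Jx,J'\xi\rangle=\langle x,\xi\rangle$.

## 2 Operators with full domain

Let $T:X\rightrightarrows X^*$ be monotone with $D(T)=X$. Put
$$p_T(x,v):=\inf\{\langle v,a^*\rangle\mid t>0,\ a^*\in T(x+tv)\},$$
$$\widehat T(x):=\{\xi\in X'\mid\langle x-a,\xi-a^*\rangle\ge0,\ \forall(a,a^*)\in T\}=\{\xi\in X'\mid \xi\le p_T(x,\cdot)\}.$$
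By monotonicity, $p_T(x,v)$ is finite and equals $\lim_{t\downarrow0}\langle v,x_t^*\rangle$ for any choice of $x_t^*\in T(x+tv)$. The next lemma is the classical description of full-domain operators (cf. [9, §40], [11]), carried out in $X'$.

**Lemma 1.** *Let $T,A,B:X\rightrightarrows X^*$ be monotone with full domain and let $x,v\in X$.*

*(i) If $0<t_n\to0$ and $x_n^*\in T(x+t_nv)$, then $(x_n^*)$ is bounded, and every $\xi\in\Lambda(x_n^*)$ satisfies $\xi\in\widehat T(x)$ and $\langle v,\xi\rangle=p_T(x,v)$.*

*(ii) $\widehat T(x)$ is non-empty, compact and convex, with support function $p_T(x,\cdot)$. Moreover, $\widehat{A+B}(x)=\widehat A(x)+\widehat B(x)$.*

*(iii) The unique maximal monotone extension of $T$ in $X\times X^*$ is $x\mapsto\widehat T(x)\cap X^*$.*

*(iv) If (S) holds and $T\in\mathfrak F(X)$, then $\widehat T(x)=\overline{T(x)}$.*

**Proof.** (i) We have $\langle v,x_n^*\rangle\to p_T(x,v)$ and, for $(a,a^*)\in T$,
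$$\langle a-x,x_n^*\rangle\le\langle a-x,a^*\rangle+t_n\langle v,x_n^*-a^*\rangle .$$
The last term tends to $0$ and $a\in X$ is arbitrary. All the assertions follow.

(ii) The set $\widehat T(x)$ is closed, convex and bounded, and (i) gives its support function. The sum formula follows from $p_{A+B}=p_A+p_B$.

(iii) Let $\xi\in\widehat T(x)$, $\eta\in\widehat T(x+v)$ and $a^*\in T(x+v/2)$. Then $\langle v,\xi\rangle\le\langle v,a^*\rangle\le\langle v,\eta\rangle$. Hence the set of all pairs m.r. to $T$ is itself monotone.

(iv) By (iii), $T(x)=\widehat T(x)\cap X^*$. By (i) and (S), this convex set has support function $p_T(x,\cdot)$. ∎

Consequently, for $A,B\in\mathfrak F(X)$, the sum $A+B$ is maximal monotone if and only if
$$(\widehat A(x)+\widehat B(x))\cap X^*=A(x)+B(x),\quad\forall x\in X. \tag{2}$$

**Proposition 2.** *Let $B\in\mathfrak F(X)$ have $w^*$-compact values. Assume that, for all $x,v\in X$, some sequence $x_n^*\in B(x+v/n)$ has a cluster point in $X^*$. Then $A+B\in\mathfrak F(X)$ for every $A\in\mathfrak F(X)$. In particular, this holds if $B\in\mathfrak F(X)$ and $R(B)$ is $w^*$-relatively compact.*

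**Proof.** By Lemma 1, the compact convex sets $B(x)$ and $\widehat B(x)$ have the same support function. So $\widehat B(x)=B(x)\subset X^*$, which gives (2). ∎

Thus the compactness assumption in [13, Theorem 13] is needed for only one of the ranges, and without the convex hull.

**Lemma 3.** (CS) $\Rightarrow$ (S) $\Rightarrow$ (L).

**Proof.** Assume (CS), let $(u_n)$ be bounded in $X^*$, and fix a reflection (1). Passing to a subsequence only shrinks $\Lambda(u_n)$, so we may assume that $\langle v,u_n\rangle\to\ell$. Let
$$y_n:=u_n+(\ell-1/n-\langle v,u_n\rangle)v^*,\qquad C:=\operatorname{cl}_{w^*}\operatorname{co}\{y_n\mid n\ge1\}.$$
Then $\Lambda(y_n)=\Lambda(u_n)$, $\langle v,y_n\rangle=\ell-1/n$, and $y_n+J'y_n\to2\ell v^*$. By (CS), $2\ell v^*=y+J'y'$ with $y,y'\in C$. Evaluating at $v$ and using $\langle v,\cdot\rangle\le\ell$ on $C$, we get $\langle v,y\rangle=\ell$. For $x\in X$ and $t>0$,
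$$\langle x,y\rangle=\langle x+tv,y\rangle-t\ell\le\sup_n\,(\langle x,y_n\rangle-t/n).$$
As $t\to\infty$, the right side tends to $\limsup_n\langle x,y_n\rangle$. So $y\in\Lambda(u_n)\cap X^*$, and (S) holds.

For the second implication, apply (S) to the partial sums of $\sum c_kz_k$. ∎

Recall Šmulian's theorem ([10], [4, Theorem V.6.2]): a closed bounded convex subset of a Banach space is weakly compact if and only if every decreasing sequence of its non-empty closed convex subsets has non-empty intersection.

**Lemma 4.** *Assume (S). Let $K\subset X$ be non-empty, convex and weakly compact, and let $C\in\mathcal C(X^*)$. Then every $\eta\in\overline C$ agrees on $K$ with some $y\in C$.*

**Proof.** Let $\rho$ be the restriction map from $X^*$ to the Banach space of weakly continuous functions on $K$. Since $\operatorname{co}(K\cup-K)$ is weakly compact, $\rho$ is continuous for the Mackey topology of the duality $(X^*,X)$. Hence preimages of closed convex sets are $w^*$-closed.

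By (S), if $Q_1\supset Q_2\supset\cdots$ are closed convex sets that meet $\rho(C)$, then $\bigcap Q_n$ meets $\rho(C)$. Taking balls for the $Q_n$ shows that $\rho(C)$ is closed, and taking half-spaces shows that it is bounded. By Šmulian's theorem it is weakly compact. It is therefore closed in $\mathbb R^K$ and contains $\eta|_K$. ∎

## 3 Two constructions

Both constructions of this section rest on the following map. It selects the first index at which a bounded family exceeds a random threshold slightly below its supremum.

**Lemma 5.** *Let $\Gamma$ be a non-empty well-ordered set, and write $s(h):=\sup_\gamma h_\gamma$ for $h\in\ell^\infty(\Gamma)$. There is a map $\Phi:\ell^\infty(\Gamma)\to\ell^1_+(\Gamma)$ such that*

*(a) $\langle h-h',\Phi(h)-\Phi(h')\rangle\ge0$ for all $h,h'$;*

*(b) $\Phi(h)=0$ if $s(h)\le0$, while for $s(h)>0$*
$$\|\Phi(h)\|_1=1+8\min\{s(h),1\},\qquad\langle h,\Phi(h)\rangle\ge s(h);$$

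*(c) $\Phi$ is norm-to-norm continuous on $\{h\mid s(h)>0\}$;*

*(d) if $h_\beta=s(h)$, then $\Phi(h)_\gamma=0$ for all $\gamma>\beta$.*

**Proof.** *Definition of $\Phi$.* Set $\Phi(h):=0$ if $s(h)\le0$. Otherwise let $s:=s(h)$, $r:=\min\{s,1\}$, and
$$m_\gamma:=\sup_{\beta\le\gamma}h_\beta,\qquad m_\gamma^-:=\sup_{\beta<\gamma}h_\beta\qquad(\sup\emptyset=-\infty).$$
For $t<s$, let $j(t)$ be the least $\gamma$ with $h_\gamma>t$. Then $j(t)=\gamma$ exactly when $t\in[m_\gamma^-,h_\gamma)$. These intervals partition $(-\infty,s)$. The non-empty ones have positive length, so there are only countably many. With $|\cdot|$ denoting Lebesgue measure, put
$$\mu_\gamma:=|\{\theta\in(0,1)\mid j(s-r^2\theta^2)=\gamma\}|,\qquad\lambda_\gamma:=|\{\theta\in(0,r)\mid j(s-\theta)=\gamma\}|,$$
$$\Phi(h):=\mu+8\lambda .$$
Then $\|\mu\|_1=1$, $\|\lambda\|_1=r$, and (d) holds.

For $\nu\in\ell^1(\Gamma)$ write $\nu^>_\gamma:=\sum_{\beta>\gamma}\nu_\beta$. Since $j(t)>\gamma$ exactly when $t\ge m_\gamma$,
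$$\mu^>_\gamma=\min\{1,\sqrt{s-m_\gamma}/r\},\qquad\lambda^>_\gamma=\min\{r,s-m_\gamma\}. \tag{3}$$
The same formulas with $m_\gamma^-$ in place of $m_\gamma$ give $\mu_\gamma+\mu_\gamma^>$ and $\lambda_\gamma+\lambda_\gamma^>$. So each coordinate of $\Phi(h)$ is continuous in $h$ where $s(h)>0$, and so is the total mass. For sequences in $\ell^1_+(\Gamma)$, coordinatewise convergence together with convergence of the masses implies norm convergence. This proves (c).

If $\mu_\gamma>0$, then $h_\gamma=m_\gamma$ and $\mu^>_\gamma<1$. Likewise, if $\lambda_\gamma>0$, then $h_\gamma=m_\gamma$ and $\lambda_\gamma^><r$. Hence (3) yields
$$\begin{aligned}h&\le s-r^2(\mu^>)^2,&&\text{with equality on the support of }\mu,\\ h&\le s-\lambda^>,&&\text{with equality on the support of }\lambda.\end{aligned} \tag{4}$$
We also use the identity for the tail operator that is familiar from Gossez's example [5]:
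$$\langle\nu^>,\nu\rangle=\tfrac12\Big(\sum\nu_\gamma\Big)^2-\tfrac12\sum\nu_\gamma^2\le\tfrac12\Big(\sum\nu_\gamma\Big)^2. \tag{5}$$
From (4) and (5), $\langle h,\mu\rangle\ge s-r^2$ and $\langle h,\lambda\rangle\ge sr-r^2/2\ge r^2/2$. This proves (b).

*Monotonicity.* If $s(h')\le0$, then $\Phi(h')=0$ and $\langle h-h',\Phi(h)\rangle\ge\langle h,\Phi(h)\rangle\ge0$. So assume that $s(h),s(h')>0$, and use primes for the objects associated with $h'$. By (4) and (5),
$$\langle h-h',\lambda-\lambda'\rangle\ge(s-s')(r-r')-\langle(\lambda-\lambda')^>,\lambda-\lambda'\rangle\ge\tfrac12(r-r')^2. \tag{6}$$
Put $G:=\mu^>$, $G':=(\mu')^>$, $\nu:=\mu-\mu'$, $\varepsilon:=r^2$, $\varepsilon':=(r')^2$. Since $\sum\nu_\gamma=0$, (4) gives the first inequality in
$$\langle h-h',\nu\rangle\ge-\langle\varepsilon G^2-\varepsilon'G'^2,\nu\rangle\ge-\frac{2(\varepsilon-\varepsilon')^2}{\varepsilon+\varepsilon'}. \tag{7}$$

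We prove the second inequality for arbitrary probability vectors $\mu,\mu'$. By $\ell^1$-continuity we may assume that both are supported in a finite set, which we label $1,\dots,n$ in increasing order. Set $G_0=G_0'=1$ and
$$D_k:=G_k-G_k',\quad P_k:=G_k+G_k',\quad W_k:=G_k^2+G_k'^2,\quad\pi_k:=\mu_k+\mu_k'.$$
Then
$$D_0=D_n=0,\quad\nu_k=D_{k-1}-D_k,\quad P_{k-1}-P_k=\pi_k,\quad0\le W_{k-1}-W_k\le2\pi_k.$$
Using $2D_k\nu_k\le D_{k-1}^2-D_k^2$ and summation by parts, we obtain
$$\sum P_kD_k\nu_k\le\tfrac12\sum P_k(D_{k-1}^2-D_k^2)=-\tfrac12\sum\pi_kD_{k-1}^2,$$
$$\Big|\sum W_k\nu_k\Big|=\Big|\sum(W_{k-1}-W_k)D_{k-1}\Big|\le2\sum\pi_k|D_{k-1}|.$$
Since $\varepsilon G^2-\varepsilon'G'^2=\frac{\varepsilon+\varepsilon'}2PD+\frac{\varepsilon-\varepsilon'}2W$, the middle term of (7) is at least
$$\sum\pi_k\Big(\frac{\varepsilon+\varepsilon'}4D_{k-1}^2-|\varepsilon-\varepsilon'|\,|D_{k-1}|\Big)\ge-\frac{(\varepsilon-\varepsilon')^2}{\varepsilon+\varepsilon'}\sum\pi_k .$$
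As $\sum\pi_k=2$, (7) follows.

Finally, $(r+r')^2\le2(\varepsilon+\varepsilon')$, so (7) gives $\langle h-h',\mu-\mu'\rangle\ge-4(r-r')^2$. Adding eight times (6) proves (a). ∎

Now let $(u_\gamma)_{\gamma\in\Gamma}$ be a bounded family in $X^*$, and let $\alpha_\gamma\in[0,1]$ with $\inf\alpha_\gamma=0$. For $x\in X$ define
$$h(x):=(\langle x,u_\gamma\rangle-\alpha_\gamma)_{\gamma},\qquad f(x):=s(h(x)),\qquad M(x):=\sum_\gamma\Phi(h(x))_\gamma u_\gamma\in X'. \tag{8}$$
The function $f$ is finite and convex, with $f(0)=0$. We write $f'(0;v):=\lim_{t\downarrow0}f(tv)/t$ and $t^+:=\max\{t,0\}$.

**Lemma 6.** *Assume that $M(X)\subset X^*$. Then $M$ is monotone, $\bigcup_x\widehat M(x)$ is bounded, $\widehat M(x)=\{M(x)\}$ whenever $f(x)>0$, and*
$$p_M(0,v)=f'(0;v)^+,\quad v\in X.$$

**Proof.** Monotonicity follows from Lemma 5(a), because
$$\langle x-x',M(x)-M(x')\rangle=\langle h(x)-h(x'),\Phi(h(x))-\Phi(h(x'))\rangle.$$
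By Lemma 5(b), $p_M(x,v)\le9\sup_\gamma|\langle v,u_\gamma\rangle|$ for all $x$, which gives the boundedness. If $f(x)>0$, Lemma 5(c) gives $p_M(x,v)=\langle v,M(x)\rangle$ for all $v$, so $\widehat M(x)=\{M(x)\}$.

Fix $v$. If $f(t_0v)\le0$ for some $t_0>0$, then $f(tv)\le0$ and $M(tv)=0$ for $t\in[0,t_0]$, so both sides of the last assertion vanish. Otherwise $f(tv)>0$ for all $t>0$. Since
$$(t\langle v,u_\gamma\rangle)_\gamma=h(2tv)-h(tv)\ge h(tv),$$
Lemma 5(b) gives
$$f(tv)\le t\langle v,M(tv)\rangle\le(1+8f(tv))f(2tv)-f(tv).$$
Divide by $t$ and let $t\downarrow0$ to get $p_M(0,v)=f'(0;v)\ge0$. ∎

**Theorem 7.** *Let $X$ be a LCS satisfying (L). For every $C\in\mathcal C(X^*)$ there is $T\in\mathfrak F(X)$ with bounded range and $T(0)=C$.*

**Proof.** After a translation we may assume that $0\in C$. Well-order $\Gamma:=C$ and take $u_\gamma:=\gamma$, $\alpha_\gamma:=0$ in (8). By (L), $M(X)\subset X^*$. Here $f\ge0$ is the support function of $C$, so Lemma 6 gives $\widehat M(0)=\overline C$. The operator $T(x):=\widehat M(x)\cap X^*$ has the required properties. ∎

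**Theorem 8.** *Let $X$ be a LCS that does not satisfy (S). Then there is a single-valued $M\in\mathfrak F(X)$ with bounded range such that $M(0)=0$ and $\widehat M(0)\ne\{0\}$.*

**Proof.** We choose bounded sequences $(y_n)$, $(z_k)$ in $X^*$ and numbers $0\le\delta_n\to0$, in such a way that $\Lambda(y_n)\cap X^*=\emptyset$.

- If (L) holds, take any bounded $(y_n)$ with this property, and set $z_k:=y_k$, $\delta_n:=0$.
- If (L) fails, take $\zeta=\sum c_kz_k\notin X^*$ with $(z_k)$ bounded and $(c_k)\in\ell^1$. Multiplying $c_k$ and dividing $z_k$ by a sequence that tends to infinity slowly enough, we may assume that $z_k\to0$ in $w^*$. Set $y_n:=\sum_{k\le n}c_kz_k$ and $\delta_n:=\sum_{k>n}|c_k|$. Then $\Lambda(y_n)=\{\zeta\}$.

Apply (8) with $\Gamma=\mathbb N$ to an enumeration of the pairs
$$(u,\alpha)=\big(iy_n\pm(i\delta_n+1/n)z_k,\ 1/n^2\big),\qquad i\in\{0,1\},\quad n,k\ge1.$$
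With $q(x):=\sup_k|\langle x,z_k\rangle|$, we have $f(x)=\sup_nb_n(x)$, where
$$b_n(x):=\big(\langle x,y_n\rangle+\delta_nq(x)\big)^++q(x)/n-1/n^2 .$$
If $q(x)>0$, then $f(x)>0$. If $q(x)=0$, then every $u_\gamma$ vanishes at $x$; hence $M(x+\cdot)=M(\cdot)$ and $M(x)=M(0)=0$.

We claim that $M(X)\subset X^*$. This is clear when (L) holds. In the other case let $q(x)>0$. Since $\langle x,y_n\rangle+\delta_nq(x)\ge\langle x,\zeta\rangle$, the sequence $b_n(x)$ eventually exceeds its limit $\langle x,\zeta\rangle^+$. It therefore attains its supremum. The supremum defining $q(x)$ is also attained, because $z_k\to0$. Thus $h(x)$ attains its supremum, and by Lemma 5(d) the sum defining $M(x)$ is finite. This proves the claim.

Letting $t\downarrow0$ in
$$f(tv)/t=\sup_n\Big[\big(\langle v,y_n\rangle+\delta_nq(v)\big)^++q(v)/n-1/(tn^2)\Big]$$
gives $f'(0;v)=(\limsup_n\langle v,y_n\rangle)^+$. By Lemma 6,
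$$\widehat M(0)=\{\theta\xi\mid\theta\in[0,1],\ \xi\in\Lambda(y_n)\}.$$
This set differs from $\{0\}$ and meets $X^*$ only at $0$. So $\widehat M(x)\cap X^*=\{M(x)\}$ when $q(x)=0$. The same equality holds when $q(x)>0$, by Lemma 6. By Lemma 1(iii), $M$ is maximal monotone. ∎

## 4 Sum theorems

**Proposition 9.** *Let $X$ be a LCS satisfying (S). Let $A:X\rightrightarrows X^*$ be maximal monotone with $K:=\operatorname{cl}\operatorname{co}D(A)$ weakly compact, and let $B\in\mathfrak F(X)$. Then $A+B$ is surjective and maximal monotone.*

**Proof.** We give $K$ the weak topology and consider the following condition on $(x,\eta)\in K\times X'$:
$$\langle a-x,a^*+\eta\rangle+\langle b-x,b^*-\eta\rangle\ge0,\quad\forall(a,a^*)\in A,\ (b,b^*)\in B. \tag{9}$$
The terms $\langle x,\eta\rangle$ cancel, so (9) defines a closed convex set.

*Step 1. If (9) holds and $\eta$ lies in the closure of a bounded subset of $X^*$, then $0\in(A+B)(x)$.*

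Taking $b=x$ gives $\langle a-x,a^*+\eta\rangle\ge0$ on $A$. By Lemma 4, some $y\in X^*$ agrees with $\eta$ on $K$. Every such $y$ satisfies $-y\in A(x)$, by maximality. We may therefore take $a=x$ in (9), which gives $\eta\in\widehat B(x)=\overline{B(x)}$. By Lemma 4 again, $y$ can be chosen in $B(x)$.

*Step 2. An a priori bound.*

Fix $(a_0,a_0^*)\in A$ and $e^*\in X^*$. Suppose that $x\in K$, $y\in B(x)$, $t\in[0,1]$, and $(x,te^*-y)$ is m.r. to $\{(a_0,a_0^*)\}$. For $u\in X$ and $b^*\in B(a_0+u)$,
$$\langle u,y\rangle\le\langle a_0+u-x,b^*\rangle+\langle x-a_0,y\rangle\le\langle a_0+u-x,b^*\rangle+\langle x-a_0,te^*-a_0^*\rangle .$$
So all such $y$ lie in one bounded set.

*Step 3. Surjectivity.*

We use the argument of Debrunner and Flor [2]. Let $F=\{(a_i,a_i^*)\}_{i=0}^n\subset A$, and let $V$ be a finite-dimensional subspace containing the $a_i$. For $x\in V$ put $B_V(x):=B(x)|_V$. Lemmas 1(iv) and 4, applied with a ball of $V$, give $B_V(x)=\widehat B(x)|_V$. By Lemma 1 on $V$, the operator $B_V$ is maximal monotone with full domain. Hence it has closed graph and non-empty convex values, and it maps $\operatorname{co}\{a_i\}$ into a compact convex set $Q\subset V^*$.

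Let $\Delta$ be the standard simplex and $x(\theta):=\sum\theta_ia_i$. By Kakutani's theorem, the map
$$(\theta,y)\mapsto\Big(\operatorname*{argmin}_{\theta'\in\Delta}\sum\theta_i'\langle a_i-x(\theta),a_i^*+y\rangle\Big)\times B_V(x(\theta))$$
has a fixed point in $\Delta\times Q$. At that point
$$\min_i\langle a_i-x(\theta),a_i^*+y\rangle=\sum_i\theta_i\langle a_i-x(\theta),a_i^*+y\rangle=\tfrac12\sum_{i,j}\theta_i\theta_j\langle a_i-a_j,a_i^*-a_j^*\rangle\ge0 .$$
So there are $x_F\in K$ and $y_F\in B(x_F)$ with $(x_F,-y_F)$ m.r. to $F$.

Order the sets $F$ by inclusion. The net $(y_F)$ is bounded by Step 2, and every cluster point of $(x_F,y_F)$ satisfies (9). By Step 1, $0\in R(A+B)$. Applying this to $A-e^*$ gives $R(A+B)=X^*$.

*Step 4. Maximality.*

Consider the pairs $(x,y)$ with $y\in B(x)$ and $-y\in A(x)$. They satisfy (9), and their second coordinates form a bounded set by Step 2. Their closed convex hull in $K\times X'$ is compact and, by Step 1, projects onto $Z:=(A+B)^{-1}(0)$. Thus $Z$ is convex and weakly compact.

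Suppose that $(0,0)$ is m.r. to $A+B$, and let $e^*\in X^*$. By Step 3 there are $x_n\in K$ and $y_n\in B(x_n)$ with $e^*/n-y_n\in A(x_n)$. Then $\langle x_n,e^*\rangle\ge0$, and $(y_n)$ is bounded by Step 2. The left side of (9) at $(x_n,y_n)$ is at least $\langle a-x_n,e^*\rangle/n$, which tends to $0$. Passing to a cluster point and using Step 1, we find $x\in Z$ with $\langle x,e^*\rangle\ge0$.

Since $e^*$ is arbitrary, separation gives $0\in Z$. Any other pair m.r. to $A+B$ is reduced to $(0,0)$ by translation. ∎

**Theorem 10.** *For a LCS $X$ the following are equivalent:*

*(i) $X$ satisfies (S);*

*(ii) $x\mapsto\operatorname{cl}_{w^*}(A(x)+B(x))$ is maximal monotone for all $A,B\in\mathfrak F(X)$;*

*(iii) $A+B$ is maximal monotone whenever $A,B\in\mathfrak F(X)$ and $B$ is single-valued;*

*(iv) $A+B$ is maximal monotone whenever $A,B\in\mathfrak F(X)$ are both single-valued with bounded ranges;*

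*(v) $A+B$ is maximal monotone whenever $B\in\mathfrak F(X)$ and $A$ is maximal monotone with $\operatorname{cl}\operatorname{co}D(A)$ weakly compact;*

*(vi) every single-valued $T\in\mathfrak F(X)$ is hemicontinuous.*

**Proof.** Assume (S). By Lemma 1 and compactness,
$$\widehat{A+B}(x)=\overline{A(x)}+\overline{B(x)}=\overline{A(x)+B(x)},$$
which gives (ii). Clearly (ii) ⇒ (iii) ⇒ (iv), and (i) ⇒ (v) is Proposition 9. For (i) ⇒ (vi), note that $\widehat T(x)=\{T(x)\}$. By Lemma 1(i), if $0<t_n\to0$, then $T(x)$ is the only cluster point in $X'$ of the bounded sequence $T(x+t_nv)$. So the sequence converges to $T(x)$.

Now assume that (S) fails. We show that (iv), (v) and (vi) fail. Take $M$ from Theorem 8 and $0\ne\xi\in\widehat M(0)$. Choose $v\in X$, $v^*\in X^*$ with $\langle v,\xi\rangle=\langle v,v^*\rangle=1$, and let $J$ be the reflection (1).

The operator $M_1:=J'MJ$ belongs to $\mathfrak F(X)$, is single-valued, has bounded range, and satisfies $J'\xi\in\widehat{M_1}(0)$. Hence
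$$2v^*=\xi+J'\xi\in(\widehat M(0)+\widehat{M_1}(0))\cap X^*,$$
whereas $(M+M_1)(0)=0$. By (2), (iv) fails.

Let $N$ be the normal cone operator of the segment $[-v,v]$, which is maximal monotone. For $|t|\le1$ and $n^*\in N(tv)$,
$$\langle tv,n^*+M(tv)-v^*\rangle=\langle tv,n^*\rangle+\langle tv,M(tv)-\xi\rangle\ge0 .$$
So $(0,v^*)$ is m.r. to $N+M$, although $v^*\notin(N+M)(0)=\{v\}^\perp$. Thus (v) fails.

Finally, $p_M(0,v)\ge1>\langle v,M(0)\rangle$, so (vi) fails. ∎

We can now answer the question of Section 1.

**Theorem 11.** *For a LCS $X$ the following are equivalent:*

*(i) the sum of any two $w^*$-closed, $w^*$-bounded, convex subsets of $X^*$ is $w^*$-closed;*

*(ii) $A+B$ is maximal monotone whenever $A,B:X\rightrightarrows X^*$ are maximal monotone with $D(A)=D(B)=X$;*

*(iii) the assertion in (ii) holds for operators with bounded ranges.*

**Proof.** (i) ⇒ (ii). By Lemma 3, (S) holds, so $x\mapsto\operatorname{cl}_{w^*}(A(x)+B(x))$ is maximal monotone by Theorem 10. By Lemma 1, $A(x),B(x)\in\mathcal C(X^*)$. Hence the closure can be omitted.

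(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Theorem 10 gives (S), and Lemma 3 then gives (L). Let $C_1,C_2\in\mathcal C(X^*)$. By Theorem 7 there are $A,B\in\mathfrak F(X)$ with bounded ranges such that $A(0)=C_1$ and $B(0)=C_2$. Then $C_1+C_2$ is a value of the maximal monotone operator $A+B$, so it is $w^*$-closed. ∎

**Corollary 12.** *Every barreled LCS has the properties in Theorems 10 and 11. If $X$ is quasibarreled, in particular normed or metrizable, then each of these properties is equivalent to barreledness.*

**Proof.** If $X$ is barreled, the members of $\mathcal C(X^*)$ are $w^*$-compact, so (CS) holds.

Conversely, each of the properties implies (L). Let $(z_k)$ be bounded in $X^*$ and let $P\subset X$ be bounded. By (L), the subset $\{(\langle x,z_k\rangle)_k\mid x\in P\}$ of $\ell^\infty$ is pointwise bounded on $\ell^1$, hence norm bounded. It follows that $w^*$-bounded subsets of $X^*$ are strongly bounded. If $X$ is quasibarreled, they are then equicontinuous, that is, $X$ is barreled. ∎

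**Example 13.** In general the three conditions "barreled", (CS) and (S) are distinct, even for Mackey spaces. Let $I$ be uncountable and let $X$ be the space of finitely supported real functions on $I$. Let $\Sigma\subset\mathbb R^I$ consist of the countably supported functions, and let $\mathbf 1$ be the constant function $1$.

(a) *With the Mackey topology of the duality $(X,\Sigma)$, the space $X$ satisfies (CS) and is not barreled.*

It is not barreled because $[0,1]^I\cap\Sigma$ is closed and bounded in $\Sigma$ but not compact.

For (CS) we use the standard closing-off argument for $\Sigma$-products. Let $C,C'\in\mathcal C(\Sigma)$ and $y\in\operatorname{cl}_{w^*}(C+C')$. Enumerate the support of $y$, and the support of each function as it is chosen. Choose inductively $y_n\in C$, $y_n'\in C'$ so that $|y_n+y_n'-y|<1/n$ at the first $n$ points of every support enumerated earlier. All these functions vanish off one countable set, and $y_n+y_n'\to y$ pointwise. Along a diagonal subsequence, $y_n$ and $y_n'$ converge in $\Sigma$. Hence $y\in C+C'$.

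(b) *With the Mackey topology of the duality $(X,\Sigma+\mathbb R\mathbf 1)$, the space $X$ satisfies (S) but not (CS).*

The terms of a bounded sequence in $X^*$ are all constant off one countable set. So a subsequence converges in $X^*$, which gives (S).

Split $I$ into two uncountable sets $I_1,I_2$, and let
$$C_i:=\{y\in X^*\mid0\le y\le1,\ y=0\text{ off }I_i\}\in\mathcal C(X^*).$$
Then $C_1+C_2=[0,1]^I\cap\Sigma$, whose $w^*$-closure contains $\mathbf 1$. So on this space Heisler's theorem holds when one operator is single-valued, and fails in general.

The next result concerns sums of inverses, which also appear in [13, Theorem 12].

**Corollary 14.** *Let $E\neq\{0\}$ be a Banach space.*

*(a) Every non-empty closed bounded convex set $C\subset E$ equals $T^{-1}(0)$ for some surjective maximal monotone $T:E\rightrightarrows E^*$ with bounded domain.*

*(b) The space $E$ is reflexive if and only if the parallel sum $(T_1^{-1}+T_2^{-1})^{-1}$ is maximal monotone for all surjective maximal monotone $T_1,T_2:E\rightrightarrows E^*$. If $E$ is not reflexive, there is a counterexample in which $T_1,T_2$ have bounded domains and single-valued inverses.*

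**Proof.** Take $X:=(E^*,\sigma(E^*,E))$, so that $X^*=E$. Then $T$ is surjective and maximal monotone exactly when $T^{-1}\in\mathfrak F(X)$. Condition (L) holds because $E$ is complete, so (a) follows from Theorem 7. If $E$ is reflexive, (CS) holds. If it is not, (S) fails by Šmulian's theorem. Now apply Theorems 11 and 10. ∎

**Remark 15.** Subdifferentials behave differently. Saint Raymond [8] proved the following form of James's theorem (see also Moors [7]). If $g:E\to\mathbb R\cup\{+\infty\}$ is proper and $g-e^*$ attains its minimum for every $e^*\in E^*$, then the sublevel sets of $g$ are weakly relatively compact.

Let $g$ be proper, convex and lower semicontinuous, with $\partial g$ surjective. Applying this theorem to $g-e^*$ shows that each $(\partial g)^{-1}(e^*)$ is weakly compact. So in Corollary 14(a), $T$ can be a subdifferential only if $C$ is weakly compact.

Moreover, any sequence $e_n\in(\partial g)^{-1}(e^*+v^*/n)$ is bounded by Lemma 1. By the subgradient inequality it lies in a sublevel set of $g$, so it has a weak cluster point in $E$. Proposition 2 therefore applies to $(\partial g)^{-1}$. Consequently, neither operator in a counterexample as in Corollary 14(b) can be a subdifferential.
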